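# Kernel Herding with a Smooth Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel herding on the torus, with a Gaussian or Matérn kernel and a smooth positive target density. Whether herding guarantees a $1/T$ rate in such infinite-dimensional settings has been open since 2012. We show that it does not, and that its worst-case gain over independent sampling is exactly one derivative. For Gaussian kernels on the circle, the maximum mean discrepancy is $O((T\log T)^{-1/2})$. This order is attained in every interval of bandwidths, with the uniform target and arbitrarily small initial weights. Under the standard initialization, the exact worst-case Wasserstein rate is $(\log T)^{-1/2}$ for every bandwidth. For Matérn kernels of order $s\ge3$ and bounded initial weights, it is $T^{-1/(2s-2)}$.

## I. Introduction

Consider a learner who must summarize a distribution by $T$ equally weighted points, chosen one at a time. Kernel herding [1], [2] keeps a weight function that records where the distribution is under-represented, and places each new point at its maximum. Chen, Welling and Smola [2] proved that the resulting maximum mean discrepancy (MMD) is $O(1/T)$ under an interior-point condition, compared with $T^{-1/2}$ for independent samples. Bach, Lacoste-Julien and Obozinski [3] showed that this condition fails for every continuous kernel of infinite rank on a compact Euclidean set. They still observed the fast rate for a periodic Sobolev kernel and the uniform density, and left it unexplained.

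In this paper, we ask what herding guarantees when the kernel is smooth and the target has a smooth positive density on a torus. There are then no atoms, boundaries or tails that could cause slow convergence. We prove upper bounds that improve on independent sampling, together with lower bounds that match them in several metrics. The lower bounds use only the uniform target or arbitrarily small smooth perturbations of it.

In related work, the general guarantee for herding is of order $T^{-1/2}$ [3], [4]. Faster rates are known for other algorithms, which optimize quadrature weights [5] or thin a larger sample [6]. Greedy sequences for the one-dimensional $L^2$ discrepancy and the related Bernoulli energy are studied in [7]–[9]. The kernel of that discrepancy is not differentiable, so it lies outside our setting. Pausinger [10] showed that symmetric greedy schemes on the circle can reproduce the van der Corput sequence, and our Lemma 3 adapts his argument. Welling and Chen [11] related herding with one binary feature to a circle rotation. We know of no earlier matching bounds for herding with a smooth kernel and a smooth positive target.

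Our approach to the upper bounds uses the sign of the Laplacian at a maximum. It resembles the regularity argument for higher-order obstacle problems in [12]. For the lower bounds, we construct weights under which herding has only one possible trajectory, which is a rotation. The outcome depends on the rationality of the rotation number. An irrational rotation continues forever and has error $O(1/T)$. A rational rotation revisits one grid for a very long time, because the frequency that detects the error is too weak to change a decision.

## II. Preliminaries

### A. Model

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to one. Sums over $n$ contain one element of each pair $\pm n\in\mathbb Z^d\setminus\{0\}$. The kernel is
$$k(x-y)=\sum_n\lambda_n\cos n\cdot(x-y).$$
We omit the constant term, which affects neither the points nor the errors. The periodic *Gaussian* and *Matérn* kernels have, respectively,
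$$\lambda_n=e^{-\sigma^2|n|^2/2}\qquad\text{and}\qquad\lambda_n=(1+\ell^2|n|^2)^{-s}.$$
The reproducing kernel Hilbert space $\mathcal H$ consists of the functions $f=\sum_n(a_n\cos n\cdot x+b_n\sin n\cdot x)$ with $\|f\|^2=\sum_n(a_n^2+b_n^2)/\lambda_n<\infty$.

Let $P$ be the target, with density $p$, and let $\mu=k*P$. Starting from $w_0\in\mathcal H$, herding iterates
$$x_t\in\arg\max_x w_t(x),\qquad w_{t+1}=w_t+\mu-k(\cdot-x_t).\tag{1}$$
The *standard initialization* of [2] is $w_0=\mu$. With it, (1) is also greedy minimization of the MMD. All our results hold for every way of breaking ties.

### B. Errors and locking

Let $P_T$ be the empirical measure of $x_0,\dots,x_{T-1}$. Write $\nu_T=T(P-P_T)$ and $\hat\nu_T(n)=\int e^{in\cdot x}d\nu_T$, and define
$$\mathrm{MMD}_T^2=\frac1{T^2}\sum_n\lambda_n|\hat\nu_T(n)|^2,\qquad(\mathrm{MMD}^\nabla_T)^2=\frac1{T^2}\sum_n|n|^2\lambda_n|\hat\nu_T(n)|^2 .$$
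Then $\mathrm{MMD}_T=\|w_T-w_0\|/T$ is the worst integration error over the unit ball of $\mathcal H$. The quantity $\mathrm{MMD}^\nabla_T$ is the corresponding error for integrands with one derivative fewer. We write $W_T$ for the 1-Wasserstein distance between $P_T$ and $P$.

**Definition 1.** A run is *locked at frequency $N$ up to time $T$* if the first coordinates of $x_0,\dots,x_{T-1}$ all lie in $(2\pi/N)\mathbb Z$.

**Lemma 1.** *If $\int\cos(Nx_1)\,dP=0$ and the run is locked at frequency $N$ up to time $T$, then*
$$\mathrm{MMD}_T\ge\sqrt{\lambda_{Ne_1}},\qquad\mathrm{MMD}^\nabla_T\ge N\sqrt{\lambda_{Ne_1}},\qquad W_T\ge1/N.$$

This holds because $\cos(Nx_1)$ is $N$-Lipschitz and is integrated with error one.

### C. Worst-Case Rate Problem

We seek the best bounds that hold uniformly under the following assumption.

**Assumption 1.** The density is $C^2$, with $p\ge1/\Lambda$ and $\nabla^2p\le\Lambda p$. The initial weights satisfy $\|w_0\|\le B$. The scale $\sigma$ or $\ell$ lies in a compact interval $I\subset(0,\infty)$, and $s>2+d/2$.

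The moments $\kappa_j=\sum_n|n|^j\lambda_n$ are then bounded for $j\le4$. By Cauchy–Schwarz, every $f\in\mathcal H$ is $C^2$, with $\|\nabla^2f\|_\infty\le\sqrt{\kappa_4}\|f\|$. Constants $c,C>0$ may depend on $d,s,\Lambda,B,I$ and on other parameters fixed in a statement, but never on $T$.

## III. Curvature Analysis of the Error

The usual analysis uses only that $w_t(x_t)$ is at least the mean of $w_t$ under $P$. We also use $\nabla^2w_t(x_t)\le0$. Since the Laplacian commutes with the kernel, this controls a second quadratic form in $\nu_T$.

**Proposition 1.** *Under Assumption 1, $\mathrm{MMD}^\nabla_T\le CT^{-1/2}$.*

Thus herding achieves the Monte Carlo rate with one derivative to spare. This bounds the high frequencies of the error, and the usual inequality bounds the low ones.

**Proposition 2.** *Under Assumption 1, for $T\ge2$,*
$$\begin{aligned}\text{Gaussian:}&\quad\mathrm{MMD}_T\le C(T\log T)^{-1/2},&&W_T\le C(\log T)^{-1/2};\\ \text{Matérn:}&\quad\mathrm{MMD}_T\le CT^{-\frac12-\frac1{2s+d+2}},&&W_T\le CT^{-\frac1{2s-2}}.\end{aligned}$$

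For the uniform target on the circle, the Matérn exponent can be improved.

**Proposition 3.** *Suppose also that $d=1$, $P$ is uniform and $s\ge3$ is an integer. For every $\eta>0$,*
$$\mathrm{MMD}_T\le CT^{-\frac12-\frac1{2s-1}+\eta}.$$

## IV. Rotation Analysis of Herding

In this section $P$ is uniform, so $\mu=0$.

### A. Rotation Reformulation

We look for a weight function that the update (1) translates by a fixed $\theta\in\mathbb T^d$. Let $R=\{n:n\cdot\theta\in2\pi\mathbb Z\}$ be the set of *resonant* frequencies, and put $c_n=\cot(n\cdot\theta/2)$ for $n\notin R$. Define
$$U(y)=\frac12\sum_{n\notin R}\lambda_n(\cos n\cdot y+c_n\sin n\cdot y),\qquad V(y)=\sum_{n\in R}\lambda_n\cos n\cdot y,\tag{2}$$
and let $\psi(y)=\sum_{i=1}^d(1-\cos y_i)$.

**Proposition 4.** *Let $w_0=U+\rho\in\mathcal H$, where $\rho(\cdot+\theta)=\rho$. Suppose that $w_0(0)-w_0(y)\ge\gamma\psi(y)$ for all $y$, with $\gamma>0$. Then*
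$$x_t=t\theta\qquad\text{and}\qquad w_t=w_0(\cdot-t\theta)-tV$$
*for every $t$ with $t\sum_{n\in R}|n|^2\lambda_n<\gamma$.*

We take $\rho=0$ except in Corollary 1. The hypothesis then requires $\nabla U(0)=0$, which is the *balance equation*
$$F:=\sum_{n\notin R}\lambda_nc_n\,n=0.\tag{3}$$
On the circle this is one scalar equation, and it can be solved by adjusting the scale of the kernel.

**Lemma 2.** *Let $d=1$ and $0<q_0\le1/60$. Consider kernels whose coefficients depend continuously on $q\in[q_0,2q_0]$ and satisfy*
$$\lambda_2=q\lambda_1,\qquad\lambda_n\le86\lambda_2n^{-6}\quad(n\ge3).$$
*There are reduced fractions $a_j/N_j$, with $N_j<N_{j+1}\le2N_j$, that converge to an irrational number and have the following property. If $\theta/2\pi$ is one of these fractions or their limit, then for some $q$ equation (3) holds, and*
$$\sum_{n\ge2,\ n\notin R}n^2\lambda_n|c_n|\le0.85\lambda_1,\qquad U(0)-U\ge\frac{\lambda_1}{14}\psi,\qquad\|U\|^2\le\lambda_1 .$$

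### B. Irrational Rotation Number

If $\theta/2\pi$ is the irrational number in Lemma 2, then $R$ is empty. Proposition 4 applies for all time, and $\mathrm{MMD}_T\le2\|U\|/T$. So the fast rate can occur even though the interior-point condition fails.

### C. Rational Rotation Number

If $\theta/2\pi=a_j/N_j$, then $R$ consists of the multiples of $N=N_j$. The other frequencies keep rotating, while the resonant ones accumulate in the term $-tV$. This term has curvature of order $tN^2\lambda_N$, and it cannot move the maximum until that curvature is comparable to $\gamma$. The run is therefore locked for a time of order $1/(N^2\lambda_N)$. At that time, Lemma 1 matches Proposition 1.

## V. Standard Initialization

Let $d=1$ and let the kernel be Gaussian. The next lemma shows that periodic weights make herding complete one grid at a time.

**Lemma 3.** *Let $M$ be a power of two. Let $u_0,\dots,u_{M-1}$ be continuous functions of period $2\pi/M$ with a common maximizer $x_0$, and suppose*
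$$x_j\in\arg\max\Big(u_j-\sum_{i<j}k(\cdot-x_i)\Big),\qquad j<M.$$
*Then, for every power of two $L\le M$, each block $x_{iL},\dots,x_{(i+1)L-1}$ is a coset of $(2\pi/L)\mathbb Z$ in $\mathbb T$.*

For the uniform target and $w_0=\mu=0$, take all $u_j=0$ and expand $T$ in binary. This gives
$$T\cdot\mathrm{MMD}_T\le\sum_{m\ge0}2^m\Big(\sum_n\lambda_{2^mn}\Big)^{1/2}<\infty .$$
This fast rate depends on the low frequencies cancelling exactly at the end of each block. An extremely small change in the target destroys it.

**Theorem 1.** *Fix any $\sigma>0$. For every sufficiently large power of two $M$, there are $0<b\le5e^{-3\sigma^2M^2/2}$ and $T_M\ge e^{3\sigma^2M^2/2}$ such that herding with*
$$p(x)=1+2b\cos Mx,\qquad w_0=\mu$$
*is locked at frequency $2M$ up to time $T_M$. In particular, $\mathrm{MMD}_{T_M}\ge T_M^{-2/3}$.*

*Moreover, for any $r\ge2$, the supremum of $W_T$ over any sufficiently small $C^r$ ball of densities around $p=1$ is $\Theta((\log T)^{-1/2})$.*

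For comparison, independent samples on the circle have expected Wasserstein error of order $T^{-1/2}$.

## VI. General Initialization

We now keep the target exactly uniform and vary the initial weights.

**Theorem 2.** *Let $d=1$ and let $P$ be uniform.*

*(a) Gaussian kernel. Fix $\varepsilon>0$ and a compact interval $I\subset(0,\infty)$ of positive length. For infinitely many $T$, there are $\sigma\in I$ and $\|w_0\|\le\varepsilon$ such that*
$$\mathrm{MMD}^\nabla_T\ge cT^{-1/2},\qquad\mathrm{MMD}_T\ge c(T\log T)^{-1/2}.$$

*(b) Matérn kernel with $s\ge3$. For every large $T$, there are $\ell\in[3/2,10]$ and $\|w_0\|^2\le k(0)$ such that*
$$\mathrm{MMD}^\nabla_T\ge cT^{-1/2},\qquad W_T\ge cT^{-\frac1{2s-2}},\qquad\mathrm{MMD}_T\ge cT^{-\frac12-\frac1{2s-2}}.$$

All of these bounds except the last match Propositions 1 and 2 up to constants. The last nearly matches Proposition 3: for $s=3$, the worst-case MMD exponent lies between $7/10$ and $3/4$.

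The Gaussian bandwidth can be held fixed at an arbitrarily small cost.

**Corollary 1.** *Let $\eta_T\to0$. For every $\sigma$ in a dense $G_\delta$ subset of $(0,\infty)$ and every $\varepsilon>0$, the uniform target on the circle satisfies*
$$\sup_{\|w_0\|\le\varepsilon}\mathrm{MMD}_T\ge\eta_T(T\log T)^{-1/2}\quad\text{for infinitely many }T.$$

In dimension $d$, the balance equation has $d$ components. We solve it by changing $2d$ Fourier coefficients. This leaves $\mathcal H$ unchanged as a set and gives an equivalent norm.

**Theorem 3.** *Let $k$ be a Gaussian kernel on $\mathbb T^d$, or a Matérn kernel with $s>\max(d,2+d/2)$. There are constants $A,B$ such that the kernels*
$$k(x)+A\sum_{i=1}^d(\cos x_i+q_i\cos2x_i),\qquad q\in[0,1]^d,$$
*satisfy Propositions 1 and 2 uniformly in $q$. For the uniform target they also satisfy the corresponding lower bounds of Theorem 2, with $\|w_0\|\le B$ and with $q$ chosen in place of the scale.*

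Our lower bounds concern uniform guarantees: the target, the initial weights or the kernel parameter may depend on $T$, within a fixed class. We do not determine the asymptotics of a typical fixed run, and we do not claim that the trajectories survive inexact maximization. The exact MMD exponent remains open for Matérn kernels, and for the Gaussian kernel under the standard initialization, where it lies in $[1/2,2/3]$.

## VII. Appendix

Throughout, let
$$v_t=w_t-w_0=k*\nu_t,\qquad g_t=\max w_t-w_t\ge0,\qquad h_t=\int g_t\,dP.$$

### A. Proof of Proposition 1

The reproducing property and (1) give
$$\|w_{t+1}\|^2\le\|w_t\|^2-2h_t+4\kappa_0.\tag{4}$$
Hence $\sum_{t<T}h_t\le B^2/2+2\kappa_0T$.

Put $D_t=\sum_n|n|^2\lambda_n|\hat\nu_t(n)|^2$. Expanding $\nu_{t+1}=\nu_t+P-\delta_{x_t}$ gives
$$D_{t+1}\le D_t+2\nabla^2v_t(x_t)-2\int\nabla^2v_t\,dP+4\kappa_2 .$$
We have $\nabla^2w_t(x_t)\le0$. Integration by parts gives
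$$-\int\nabla^2w_t\,dP=\int g_t\nabla^2p\le\Lambda h_t.$$
Therefore $D_{t+1}\le D_t+2\Lambda h_t+4\sqrt{\kappa_4}B+4\kappa_2$. Summing from $D_0=0$ gives $D_T\le CT$. ∎

### B. Proof of Proposition 2

Fix $N\ge1$. Let $t<T$ be the last time with $h_t\le2\kappa_0$. If there is no such time, (4) gives $\|w_T\|\le B$. Otherwise it gives $\|w_T\|^2\le\|w_t\|^2+4\kappa_0$.

At time $t$, every frequency of $w_t$ has amplitude at most $2\int g_t\le4\Lambda\kappa_0$. The frequencies $|n|>N$ contribute at most $2B^2+2D_t/N^2$ to $\|w_t\|^2$. In either case,
$$T^2\,\mathrm{MMD}_T^2\le C\Big(\sum_{|n|\le N}\lambda_n^{-1}+\frac T{N^2}\Big).$$
For the Gaussian kernel and large $T$, take $N=\sqrt{\log T}/\sigma$. The sum is then at most $CN^d\sqrt T$. For the Matérn kernel, the sum is at most $CN^{2s+d}$, and we take $N=T^{1/(2s+d+2)}$. This proves the MMD bounds.

Now let $f$ be 1-Lipschitz. Convolution with a Jackson kernel gives a 1-Lipschitz trigonometric polynomial $f_N$, with frequencies $|n|\le N$ and $\|f-f_N\|_\infty\le C/N$. Since $\|\nabla f_N\|_{L^2}\le1$, Cauchy–Schwarz yields
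$$W_T\le\frac CN+\frac CT\Big(\sum_{|n|\le N}\frac{|\hat\nu_T(n)|^2}{|n|^2}\Big)^{1/2}\le\frac CN+C\Big(T\min_{|n|\le N}|n|^4\lambda_n\Big)^{-1/2}.$$
Use the same $N$ for the Gaussian kernel, and $N=T^{1/(2s-2)}$ for the Matérn kernel. ∎

### C. Proof of Proposition 3

We may assume $\eta<1$. For real $N\ge1$, let $\alpha_N$ be the wrapped Laplace density of scale $1/N$, whose Fourier multiplier is $N^2/(n^2+N^2)$. Define
$$E_N(t)=\sum_n\frac{n^2\lambda_n}{n^2+N^2}|\hat\nu_t(n)|^2,\qquad G_N(t)=(\alpha_N*g_t)(x_t)\ge0.$$
We have $(w_t-\alpha_N*w_t)(x_t)=G_N(t)$ and $\|w_0-\alpha_N*w_0\|_\infty\le C/N^2$. Expanding the square as in Appendix A gives
$$E_N(t+1)\le E_N(t)-2G_N(t)+C_0/N^2.\tag{5}$$
In particular, $E_N(t)\le C_0T/N^2$ for $t\le T$.

Let $(N,t_*)$ maximize $N^\eta E_N(t)$ over $N\ge1$ and $t\le T$, and put $E=E_N(t_*)$. We claim that
$$E\le CN^{2s-3}.\tag{6}$$
This implies the proposition, since
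$$T^2\mathrm{MMD}_T^2\le2E_1(T)\le CN^\eta\min\{N^{2s-3},T/N^2\}\le CT^{\frac{2s-3+\eta}{2s-1}}.$$

*Choice of a window.* Put $L=\lfloor EN^2/(2C_0)\rfloor$. If $L=0$, then (6) is immediate. Otherwise let $J=\{t_*-L,\dots,t_*-1\}$. By (5), these times are nonnegative and $E_N(t)\ge E/2$ on $J$.

For $K>1$, the frequencies $n>KN$ contribute at most $2E_{KN}(t)\le2K^{-\eta}E$ to $E_N(t)$. The frequencies $n<N/K$, if there are any, contribute at most $2K^{-2}E_{N/K}(t)\le2K^{\eta-2}E$. Fixing $K=K(\eta)$ large, we obtain
$$E\le4\sum_{N/K\le n\le KN}\lambda_n|\hat\nu_t(n)|^2\qquad(t\in J).\tag{7}$$
Also, (5) and (4), together with $\|v_t\|^2\le2N^\eta E\le CL$, give
$$\sum_{t\in J}G_N(t)\le CL/N^2,\qquad\sum_{t\in J}h_t\le CL.\tag{8}$$

*A bound near the selected point.* Rescale a fixed smooth even bump to a probability density $\varphi$ supported in $|y|\le1/(KN)$. Then $\hat\varphi(n)\ge1/2$ for $n\le KN$. Put $f_t=\varphi*\nu_t$ and $\mathcal L=(1-\ell^2\partial^2)^s$. Since $\nu_t=2\mathcal Lv_t$ and $\max w_t=h_t$,
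$$f_t=2(\mathcal L\varphi)*(h_t-g_t-w_0).$$
We have $|\mathcal L\varphi|\le CN^{2s+1}$, and $\alpha_N\ge cN$ on $|y|\le2/N$. In the last term, move one factor of $1-\ell^2\partial^2$ onto $w_0$. It follows that
$$|f_t(y)|\le C\big(h_t+N^{2s}G_N(t)+N^{2s-2}\big)\qquad\text{if }|y-x_t|\le1/N.\tag{9}$$

*A bound on the whole circle.* Let $\Psi_t=\frac12\int f_t|f_t|$. The bound $|\hat\varphi(n)|^2\le C\min\{1,(N/n)^{2s}\}$ gives $|\Psi_t|\le CN^{2s}E\le CLN^{2s-2}$ for $t\le T$. Since $f_{t+1}-f_t=1-\varphi(\cdot-x_t)$, Taylor's inequality gives
$$\int|f_t|\le\Psi_{t+1}-\Psi_t+\int|f_t|\,\varphi(\cdot-x_t)+CN.$$
Sum over $J$ and use (8) and (9). Some $t\in J$ then has $\int|f_t|\le CN^{2s-2}$, so $|\hat\nu_t(n)|\le CN^{2s-2}$ for $n\le KN$. Substituting in (7) proves (6). ∎

### D. Proof of Proposition 4

The $n$th term of $U$ equals
$$\lambda_n\,\frac{\sin(n\cdot y+n\cdot\theta/2)}{2\sin(n\cdot\theta/2)}.$$
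Subtracting its value at $y-\theta$ leaves $\lambda_n\cos n\cdot y$. Hence
$$w_0-k=w_0(\cdot-\theta)-V.\tag{10}$$
Also, $|\sin(n\cdot y/2)|\le\sum_i|n_i||\sin(y_i/2)|$, so Cauchy–Schwarz gives
$$1-\cos n\cdot y\le|n|^2\psi(y).\tag{11}$$
Suppose the formula for $w_t$ holds. Since $V$ is invariant under translation by $\theta$,
$$w_t(t\theta)-w_t(t\theta+y)\ge\Big(\gamma-t\sum_{n\in R}|n|^2\lambda_n\Big)\psi(y).$$
Thus $t\theta$ is the unique maximizer, and (10) gives the formula for $w_{t+1}$. ∎

### E. Proof of Lemma 2

*An inequality for $U$, in any dimension.* For complex numbers $z_j$ of modulus one, telescoping twice gives
$$\Big|\prod_jz_j-1-\sum_j(z_j-1)\Big|\le\sum_{j<l}|z_j-1||z_l-1|.$$
Write $e^{in\cdot y}$ as a product of $\sum_i|n_i|$ factors $e^{\pm iy_i}$. Taking imaginary parts and using Cauchy–Schwarz, we get
$$\Big|\sin n\cdot y-\sum_in_i\sin y_i\Big|\le|n|^2\psi(y).\tag{12}$$
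If (3) holds, then
$$2\big(U(0)-U(y)\big)=\sum_{n\notin R}\lambda_n(1-\cos n\cdot y)-\sum_{n\notin R}\lambda_nc_n\Big(\sin n\cdot y-\sum_in_i\sin y_i\Big).\tag{13}$$
The terms with $|n|=1$ vanish in the last sum.

*Choice of the rotation number.* Normalize $\lambda_1=1$. For $m\ge4$, put $\tau_m=\pi/(4m+2\sqrt5)$. Then
$$\tau_4<0.154,\qquad\tau_4^2>1.15/60,\qquad\tau_m^2/\tau_{m+1}^2<1.43.$$
Choose the largest $m$ with $\tau_m^2\ge1.15q_0$. The continued fraction $[0;2,m,1,1,\dots]$ equals $1/2-\tau_m/\pi$.

Let $\omega$ be this number or a sufficiently late convergent of it. Write $\omega=1/2-\tau/\pi$ and $\theta=2\pi\omega$. Then
$$\tau\le0.154,\qquad1.14q_0\le\tau^2\le1.66q_0.\tag{14}$$
The convergents have denominators $Q_0=1$, $Q_1=2$, $Q_2=2m+1$, and $Q_{i+1}=Q_i+Q_{i-1}\le2Q_i$ thereafter.

We use the standard best-approximation bound [13]. For $1\le n<Q_{i+1}$,
$$\operatorname{dist}(n\omega,\mathbb Z)\ge\frac1{\xi_{i+1}Q_i+Q_{i-1}},$$
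where $\xi_{i+1}$ is the complete quotient. Here $\xi_{i+1}\le2$ for $i\ge2$. Thus the distance is at least $|2\omega-1|=2\tau/\pi$ for $n\le2m$, and at least $1/(3n)$ for larger nonresonant $n$. If $\omega$ has denominator $N<n$, the latter bound follows from the trivial bound $1/N$. Consequently, for nonresonant $n$,
$$|c_n|\le\frac1{2\tau}\quad(n\le8),\qquad|c_n|\le\max\Big\{\frac1{2\tau},n\Big\}\le\frac n{6\tau}\quad(n\ge3).\tag{15}$$

*Solving the balance equation.* We have $c_1=\tan\tau$, $c_2=-\cot2\tau$ and $\tau|c_3|=\tau\tan3\tau\le0.08$. By (15),
$$\tau\sum_{n\ge3,\,n\notin R}n\lambda_n|c_n|\le86q\Big(\frac{0.08}{3^5}+\frac12\sum_{n=4}^8n^{-5}+\frac16\sum_{n\ge9}n^{-4}\Big)\le0.11q.$$
Moreover, $\tau^2\le\tau\tan\tau\le1.01\tau^2$ and $0.96\le2\tau\cot2\tau\le1$. Hence
$$\tau^2-1.11q\le\tau F\le1.01\tau^2-0.85q.$$
By (14), $F>0$ at $q=q_0$ and $F<0$ at $q=2q_0$. The series for $F$ converges uniformly in $q$, so $F$ has a zero.

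*The remaining bounds.* Since $q\le1.76\tau^2$,
$$\sum_{n\ge2,\,n\notin R}n^2\lambda_n|c_n|\le\frac q\tau\Big(2+\frac{86}6\sum_{n\ge3}n^{-3}\Big)\le3.11\frac q\tau\le0.85.$$
Now (12) and (13) give $U(0)-U\ge0.075\,\psi\ge\psi/14$. Finally, $\sum_n\lambda_n\le1.04$ and
$$\sum_{n\notin R}\lambda_nc_n^2\le\tan^2\tau+\frac q{\tau^2}\Big(\frac14+\frac{86}{36}\sum_{n\ge3}n^{-4}\Big)\le0.6.$$
Therefore $\|U\|^2=\frac14\sum_{n\notin R}\lambda_n(1+c_n^2)<1$. ∎

### F. Proof of Lemma 3

Put $k_L(z)=\sum_n\lambda_{Ln}\cos nz$. Summing the kernel over a coset gives
$$\sum_{j<L}k(y-x-2\pi j/L)=L\,k_L(L(y-x)).\tag{16}$$
With $\zeta=e^{-\sigma^2L^2/2}$, Jacobi's triple product reads
$$1+2k_L(z)=\prod_{j\ge1}(1-\zeta^{2j})(1+2\zeta^{2j-1}\cos z+\zeta^{4j-2}).$$
So $k_L$ has its unique minimum at $z=\pi$.

We use induction on $M$, the case $M=1$ being trivial. Let $M=2L$. By induction, the first $L$ points have the required form and make up $x_0+(2\pi/L)\mathbb Z$.

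By (16), their kernel sum $S$ is minimized exactly on $Z=x_0+\pi/L+(2\pi/L)\mathbb Z$. Every $u_j$ is maximal on $Z$. Hence each function $u_{L+j}-S$ has period $2\pi/L$ and has $Z$ as its set of maximizers. In particular $x_L\in Z$, and the induction hypothesis applies to the second half. The two halves together form $x_0+(2\pi/M)\mathbb Z$. ∎

### G. Proof of Theorem 1

Set
$$b=\frac1{\lambda_M}\sum_{n\ge2}n^2\lambda_{nM},\qquad T_M=M\Big\lfloor\frac1{4b}\Big\rfloor.$$
Then $b=(4+o(1))e^{-3\sigma^2M^2/2}$, which gives the stated bounds on $b$ and $T_M$. The mean embedding is $\mu(y)=b\lambda_M\cos My$.

Write $z=My$ and $e(z)=\sum_{n\text{ even}}\lambda_{nM}\cos nz$. We show by induction that successive blocks of $M$ points alternate between the cosets $\{z=0\}$ and $\{z=\pi\}$. By (16), each completed pair of blocks subtracts $2Me(z)$ from the weights.

At a time $t$ in block $2j$, the weights, excluding the points of the current block, are
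$$u(z)=(t+1)b\lambda_M\cos z-2jMe(z).$$
By (11),
$$u(0)-u(z)\ge b\lambda_M(t+1-2jM)(1-\cos z).$$
The coefficient is positive, so $z=0$ is the unique maximizer. Lemma 3 shows that the block is $\{z=0\}$.

In block $2j+1$, we also subtract $Mk_M(z)$ from $u$. Applying (11) around $\pi$ gives, for $t<T_M$,
$$u(\pi)-u(z)\ge\lambda_M\big(M-Mb-(t+1)b-2jMb\big)(1+\cos z)\ge M\lambda_M\big(\tfrac12-b\big)(1+\cos z).$$
So this block is $\{z=\pi\}$, and the run is locked at frequency $2M$ up to time $T_M$. Lemma 1 gives $\mathrm{MMD}_{T_M}\ge e^{-\sigma^2M^2}\ge T_M^{-2/3}$.

Given a large $T$, take the least power of two $M$ with $e^{3\sigma^2M^2/2}\ge T$. Then $W_T\ge1/(2M)\ge c(\log T)^{-1/2}$, and $p\to1$ in every $C^r$ as $T\to\infty$. The matching upper bound is Proposition 2, since $\|\mu\|^2\le\kappa_0$. ∎

### H. Proof of Theorem 2

(a) We apply Lemma 2 to $k_M$, for a power of two $M$. Its parameter is $q=e^{-3\sigma^2M^2/2}$. Fix $M$ so large that $M^2\lambda_M<\varepsilon^2$ on $I$, and that $q$ covers an interval $[q_0,2q_0]$ with $q_0\le1/60$ as $\sigma$ ranges over $I$. On that interval, for $n\ge3$,
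$$\lambda_{nM}/\lambda_{2M}=q^{(n^2-4)/3}\le3^{4-n^2}\le86n^{-6}.$$
For each $N=N_j$, Lemma 2 provides $\sigma\in I$ and a function $U$ for the kernel $k_M$. Put $w_0(y)=MU(My)$. Then $\|w_0\|^2\le M^2\lambda_M<\varepsilon^2$.

By Lemma 3 and (16), each block of $M$ herding steps performs one herding step for $k_M$ in the variable $z=My$. By Proposition 4, the run is locked at frequency $MN$ at least up to time
$$T=\Big\lfloor\frac{\lambda_M}{14\sum_{i\ge1}(iN)^2\lambda_{iMN}}\Big\rfloor.$$
For large $N$, we have $T\ge c/(N^2\lambda_{MN})$, and hence $N^2\le C\log T$. Lemma 1 gives both bounds.

(b) Put $\beta=\ell^{-2}\in[0.01,0.4]$, so that $\ell\in[3/2,10]$ and
$$q=\Big(\frac{1+\beta}{4+\beta}\Big)^s.$$
Its value $q_0$ at $\beta=0.01$ is at most $1/60$. Its value at $\beta=0.4$ is at least $1.263^sq_0>2q_0$. For $n\ge3$, we have $\lambda_n/\lambda_2\le(4.4/n^2)^3\le86n^{-6}$.

Lemma 2 and Proposition 4 therefore give a run with $\|w_0\|^2\le\lambda_1\le k(0)$ that is locked at frequency $N_j$ up to time $cN_j^{2s-2}$. Choose the first $j$ for which this time is at least $T$. Since $N_{j+1}\le2N_j$, we have $N_j\le CT^{1/(2s-2)}$. Lemma 1 gives all three bounds. ∎

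### I. Proof of Corollary 1

Let $O_j$ be the interior of the set of bandwidths for which some $T\ge j$ and some $\|w_0\|<1/j$ force $\mathrm{MMD}_T>\eta_T(T\log T)^{-1/2}$. By Baire's theorem, it suffices to show that $O_j$ meets every interval.

Use the construction in Appendix H(a) on the given interval, with $\varepsilon=1/j$ and with $N$ so large that $T\ge j$ and $\eta_T<c$. Keep $M,N,T,\theta$ fixed and perturb $\sigma$. The quantity $F$ in (3) becomes a small number that need not vanish.

Add $\rho(z)=-F\sin(Nz)/(2N)$ to $U$. This function is invariant under $\theta$, and $(U+\rho)'(0)=0$. By (12), the lower bound obtained from (13) loses at most $N|F|\psi$. The margin $0.075$ in Appendix E strictly exceeds $1/14$, and all the quantities involved are continuous in $\sigma$.

Thus Proposition 4 gives the same locking for all nearby bandwidths. The strict bounds on $\|w_0\|$ and on $\sqrt{\lambda_{MN}}$ persist as well. ∎

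### J. Proof of Theorem 3

The proofs of Propositions 1 and 2 use only an upper bound on $\kappa_4$ and lower bounds on the $\lambda_n$. They therefore apply uniformly in $q$.

For the lower bounds, write $\theta_i=\pi-2\tau^{(i)}$. Let $\theta_1/2\pi$ be a late convergent of $[0;2,4,1,1,\dots]$, with denominator $N$. Then $\tau^{(1)}\in[0.15,0.154]$. Choose $\tau^{(2)},\dots,\tau^{(d)}$ independently and uniformly from the same interval. Almost surely, $R$ consists only of the multiples of $Ne_1$.

On the first axis, (15) gives $|c_n|\le4|n|$ for nonresonant $n$. Off that axis, $n\cdot\theta/2$ has a density modulo $\pi$ that is bounded uniformly in $n$ and $N$. Hence $\mathbb E|c_n|^a\le C_a$ for $0<a<1$.

Choose $a<1$ with $\sum_n\lambda_n^{a/2}<\infty$. In the Matérn case this is possible because $s>d$. Subadditivity of $x\mapsto x^{a/2}$ gives
$$\mathbb E\Big(\sum_{n\text{ off the axis}}\lambda_nc_n^2\Big)^{a/2}\le C.$$
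Since also $2|n|^2|c_n|\le|n|^4+c_n^2$, we can fix $\theta$ so that
$$\sum_{n\notin R}\lambda_n\big(|n|^2|c_n|+c_n^2\big)\le S_0,$$
with $S_0$ independent of $N$. In particular, the vector $F$ in (3) for the unmodified kernel satisfies $|F|\le S_0$.

Set $A=100S_0$ and
$$q_i=\tfrac12\big(\tan\tau^{(i)}+F_i/A\big)\tan2\tau^{(i)}\in(0,1).$$
The modified kernel then satisfies (3), and $4q_i\cot2\tau^{(i)}\le0.34$. Apply (12) to the original terms in (13), and apply its one-dimensional case to each added second harmonic. This gives
$$2\big(U(0)-U\big)\ge(A-0.34A-S_0)\psi\ge\tfrac12A\psi .$$
The norm of $U$ is bounded independently of $N$. By Proposition 4, the run started from $U$ is locked at frequency $N$ up to time $c/(N^2\lambda_{Ne_1})$. Lemma 1 gives the lower bounds exactly as in Appendix H. ∎
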